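# Private Continual Counting with Rounded Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

Toeplitz matrix mechanisms for continual counting are analyzed with exact coefficients and run with approximate ones. We ask how long a stream can be before a relative error of $\eta$ in each coefficient destroys privacy. We answer this for the square-root factorization and for the unbounded factorizations of Jacobsen and Fawaz [1], treating the stored coefficients as public. For the square root, arbitrary errors are tolerated up to length $n\sim\log(1/\eta)/(2\eta^2)$, and independent errors of relative standard deviation $\sigma$ up to $\log n\sim\sqrt{\pi/2}/\sigma$. Both thresholds are sharp. On an unbounded stream, stochastic rounding at any fixed precision almost surely leaves no privacy guarantee. In contrast, errors that preserve monotonicity, including those of ordinary deterministic rounding, cost a factor $1+O(\eta)$ in sensitivity however long the stream is. A constant number of significant bits therefore suffices, and a running minimum makes any sufficiently accurate approximation safe.

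## 1 Introduction

*Continual counting* [2, 3] asks for private estimates of all running totals of a stream. The most accurate known algorithms factor the counting matrix as $M_{count}=LR$, shape Gaussian noise with $L$, and scale it to the largest column norm of $R$ [4, 5, 6]. Jacobsen and Fawaz [1] found Toeplitz factorizations for which this norm stays bounded, so that one calibration protects a stream of any length.

An implementation holds only an approximation $\hat L$, obtained by rounding, by numerical power series arithmetic, or from an asymptotic formula. Its privacy depends on $\hat L^{-1}M_{count}$, a matrix that is never computed. Existing perturbation bounds require more precision as the stream gets longer. They leave open whether any fixed precision supports a guarantee for unbounded streams.

One instance of this difficulty appears in [1, Section 5]. The authors would like relative error $\eta$ in $L$ to increase the sensitivity by at most a factor $1+O(\eta)$. Lacking such a bound, they approximate $R$ instead and give up their accuracy guarantee.

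We determine the stream length that a given precision supports under **arbitrary**, **independent** and **monotone** errors. The three answers are polynomial in $1/\eta$, exponential in a power of $1/\eta$, and infinite. In particular, the bound sought in [1] is false, even for random errors, and becomes true after a one-line change to the algorithm.

## 2 Background and Related Work

### 2.1 Background

**Counting with Inexact Coefficients.** The input is a stream of bits $x_0,x_1,\ldots$, and neighboring streams differ in one bit. Let $M_{count}$ be the infinite lower-triangular all-ones matrix. Let $M_{count}=LR$, where $L$ and $R$ are lower-triangular Toeplitz with coefficients $l_k$ and $r_k$. An *$\eta$-perturbation* of $L$ is a Toeplitz matrix $\hat L$ with real coefficients
$$\hat l_k=(1+\eta_k)l_k,\qquad |\eta_k|\le\eta<1 .$$
The mechanism releases $M_{count}x+\kappa\hat L\mathbf g$, where $\mathbf g$ has independent standard Gaussian entries. As usual for matrix mechanisms, $\hat L$ is public. We take the sampling and the remaining arithmetic to be exact.

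**Privacy.** Let $\hat r_k$ be the coefficients of $\hat L^{-1}M_{count}$, and put
$$\Delta_n^2=\sum_{k<n}r_k^2,\qquad \hat\Delta_n^2=\sum_{k<n}\hat r_k^2,\qquad V(n)=\sum_{k<n}l_k^2 .$$
Multiplying the output by $\hat L^{-1}$ shows that the first $n$ releases satisfy $\mu$-Gaussian differential privacy (GDP) [7] exactly when $\mu\ge\hat\Delta_n/\kappa$. If $\hat\Delta_\infty=\infty$, no $(\varepsilon,\delta_{priv})$ guarantee with $\delta_{priv}<1$ holds on unbounded streams. The variance of the $n$th release always lies between $(1\pm\eta)^2\kappa^2V(n)$, so only privacy is at stake.

**Rounding.** A format with $b\ge1$ fraction bits has spacing $2^{e-b}$ on each binade $[2^e,2^{e+1})$. We do not restrict the exponent $e$. *Stochastic rounding* [8] sends each coefficient independently to one of its two representable neighbors, with probabilities that make the result unbiased.

### 2.2 Related Works

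The square-root factorization $L=R=M_{count}^{1/2}$ is nearly optimal for a known stream length [5, 6]. Its unbounded variants [1] lose a power of $\log\log n$. Andersson et al. [9], who also report concurrent work of Park, show that Toeplitz factorizations cannot avoid some such loss. They use monotonicity of the exact coefficients to analyze multiple participation.

The closest results concern approximations made to save space. Andersson and Pagh [10] perturb the entries of $L$ and argue through its condition number, which requires relative error roughly $n^{-1/2}$. Dvijotham et al. [11] approximate a generating function uniformly on the unit disc, also to accuracy polynomially small in $n$. Lemma 1(a) below is a version of their Parseval argument. We show that roughly $n^{-1/2}$ is necessary for arbitrary errors, and we remove the dependence on $n$ for monotone ones. Other ways in which finite precision breaks privacy are studied in [12, 13].

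It is classical that quantizing a filter can move its zeros across the unit circle, and that power series with positive decreasing coefficients have no zeros in the disc (Eneström–Kakeya). Our quantitative estimate uses the standard splitting of series with monotone coefficients [14, Chapter V]. Random Taylor series with Rademacher signs and divergent variance take every value [15], which suggests that random errors must eventually fail. To find the threshold, we adapt the exponential moment argument of Salem and Zygmund [16] and the multiscale second moment method for log-correlated fields [17, 18].

**Table 1: Stream length at which privacy fails**

| Errors | Square root | Unbounded, $\gamma=-1/2$ | Fraction bits for length $n$ |
|---|---|---|---|
| Arbitrary | $n\sim\log(1/\eta)/(2\eta^2)$ | $n\asymp\eta^{-2}(\log\log\frac1\eta)^{2\delta}$ | $(\frac12+o(1))\log_2n$ |
| Independent | $\log n\sim\sqrt{\pi/2}/\sigma$ | $\log n=\sigma^{-2/3+o(1)}$ | $\Theta(\log\log n)$ |
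| Monotone | Never | Never | $O(1)$ |

## 3 Overview of Results

### 3.1 Preliminaries and Notation

We identify lower-triangular Toeplitz matrices with their generating functions. In [1], $L$ and $R$ correspond to
$$f(z)=\frac{\varphi_1(z)^{-\gamma}\varphi_2(z)^{-\delta}}{\sqrt{1-z}},\qquad f_R(z)=\frac1{(1-z)f(z)},$$
where $\varphi_1(z)=\frac1z\log\frac1{1-z}$ and $\varphi_2(z)=\frac2z\log\varphi_1(z)$. The *square-root case* is $\gamma=\delta=0$. The *unbounded case* is $\gamma<-1/2$, or $\gamma=-1/2$ with $\delta<-1/2$. Implied constants may depend on $\gamma,\delta$ and other fixed parameters.

Let $w(x)=(\log x)^{-\gamma}(2\log\log x)^{-\delta}$ for $x\ge16$, and $w(x)=w(16)$ for smaller $x$. This function is slowly varying and nondecreasing up to a constant factor, and $w(xy)\lesssim w(x)w(y)$. Appendix A.1 verifies that
$$l_k\sim\frac{w(k)}{\sqrt{\pi k}},\qquad l_k-l_{k+1}\sim\frac{l_k}{2k},\tag{1}$$
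and that, for $|z|\le1$ and $d=|1-z|>0$,
$$|f(z)|\asymp\frac{w(1/d)}{\sqrt d},\qquad \left|\frac{f'(z)}{f(z)}\right|\lesssim\frac1d.\tag{2}$$
The first relation in (2) is an asymptotic equality as $z\to1$. The same statements hold for $r_k$ and $f_R$ with $1/w$ in place of $w$.

By (1), $V(n)\asymp w(n)^2\log n$ and $V(n^s)/V(n)\to s^q$, where $q=1-2\gamma\ge1$. In the unbounded case, $\sum_k1/(kw(k)^2)<\infty$.

Two quantities set our thresholds:
$$m=\min_{|z|\le1}|f(z)|>0,\qquad K=K(\eta)=\frac1{\eta^2w(\eta^{-2})^2}.$$
Whenever $\delta\le0$ we have $m=f(-1)$ (Appendix A.1). This covers the square root, where $m^2=1/2$, and the parameters in the main theorem of [1]. For fixed $c>0$, as $\eta\to0$,
$$\eta\sqrt K\,w(K)\to1,\qquad \eta f\big(e^{-1/(cK)}\big)\to\sqrt c.\tag{3}$$

We write $[F]_n$ for the first $n$ terms of a series and $\|F\|_2$ for the $\ell_2$ norm of its coefficients. Measure on the circle is normalized to have mass one. "With high probability" means with probability tending to one.

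### 3.2 Main Result

**Theorem 1.** *The following hold in the square-root and unbounded cases.*

- **Arbitrary Errors:** *Let $\eta\to0$ and $n=\lfloor cK\log(1/\eta)\rfloor$. If $0<c<m^2$, then $\hat\Delta_n/\Delta_n\to1$ uniformly over all $\eta$-perturbations. If $c>f(-1)^2$, then $\hat\Delta_n/\Delta_n\to\infty$ for $\eta_k=-(-1)^k\eta$.*

- **Independent Errors:** *Let $n\to\infty$, and let the $\eta_k$ be independent and centered, with laws and bound $\eta$ that may depend on $n$. Suppose that for some $\sigma=\sigma(n)\gtrsim\eta$ and every fixed $s\in(0,1]$,*
$$\sum_{k<n^s}\operatorname{Var}(\hat l_k)\sim\sigma^2V(n^s).\tag{4}$$
*If $\limsup\sigma^2V(n)\log n<m^2$, then $\hat\Delta_n/\Delta_n\to1$ in probability. If $\liminf\sigma^2V(n)\log n>m^2$, then for some $c>0$ we have $\hat\Delta_n\ge\exp(n^c)$ with high probability. If the laws do not depend on $n$, then $\hat\Delta_n$ almost surely grows exponentially.*

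- **Slowly Oscillating Errors:** *There is $c_0>0$ such that, for all sufficiently small $\eta$, the condition*
$$B:=\sup_{j\ge1}\sum_{j\le k<2j}|\eta_{k+1}-\eta_k|\le c_0\eta K$$
*implies $\hat\Delta_\infty=(1+O(\eta))\Delta_\infty$ in the unbounded case. In the square-root case it implies $|\hat\Delta_n/\Delta_n-1|\le2\eta$ for every $n$. Both conclusions fail if $c_0$ is replaced by a large constant.*

Condition (4) holds if every $\eta_k$ has variance $\sigma^2$, and Section 5 verifies it for stochastic rounding. The allowance in the last part is $\eta K=\eta^{-1+o(1)}$, whereas monotone coefficients have $B=O(1)$.

**Corollary 1.** *In the unbounded case there is a constant $C$ such that, for all sufficiently small $\eta$, Algorithm 1 satisfies $\mu$-GDP on streams of every length. Its variance at every step is $1+O(\eta)$ times that of the exact $\mu$-GDP mechanism.*

> **Algorithm 1: Monotone Logarithmic Matrix Method**
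>
> **Require:** approximations $\tilde l_k$ of $l_k$ with relative error at most $\eta$, and privacy parameter $\mu$.
>
> Set $\kappa=(1+C\eta)\Delta_\infty/\mu$. For $t=0,1,\ldots$:
> 1. Set $\hat l_t=\tilde l_t$ if $t\le\lceil1/\eta\rceil$, and $\hat l_t=\min(\tilde l_t,\hat l_{t-1})$ otherwise.
> 2. Receive $x_t$ and sample $g_t\sim\mathcal N(0,1)$.
> 3. Output $\sum_{k\le t}x_k+\kappa\sum_{k\le t}\hat l_kg_{t-k}$.

### 3.3 Technical Overview

Write $e_k=\eta_kl_k$, $E(z)=\sum_ke_kz^k$ and $\hat f=f+E$. If $\hat f$ has a zero $\zeta$ in the open disc, weighting the $t$th output by $\zeta^t$ cancels almost all of the noise and exposes the first bit. If $|E|$ stays well below $|f|$, the sensitivity barely changes. The question is therefore how many terms $E$ needs before it can cancel $f$.

Arbitrary errors can align at $z=-1$, where about $K$ terms suffice. Independent errors make $E$ a log-correlated field, whose first $n$ terms reach size $\sigma\sqrt{V(n)\log n}$ at exceptional angles. A large value alone does not produce a zero. We steer the field toward $-f$ one block of coefficients at a time, accurately enough to apply Rouché's theorem.

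Monotone errors behave differently. Their series $E$ can still be unbounded, but only near $z=1$, where $f$ is larger by a factor $\eta^{-1/2+o(1)}$.

## 4 Proof of Theorem 1

Put $u=E/f$ and $G=f_R/f$. By (2), $|G(z)|\asymp w(1/|1-z|)^{-2}$, so $G$ is bounded on the disc. In the square-root case $G=1$ and $V(n)=\Delta_n^2$.

**Lemma 1.** *(a) If $|u|\le1-\tau$ on $|z|<\rho$, where $\tau>0$ and $\rho\le1$, then*
$$|\hat\Delta_n-\Delta_n|\le\frac{\rho^{-n}}{\tau}\min\Big\{\eta\|G\|_\infty\sqrt{V(n)},\ \frac1m\|[Ef_R]_n\|_2\Big\}.$$
*(b) If $\hat f(\zeta)=0$ and $|\zeta|<1$, then*
$$\hat\Delta_n\ge\frac{|\zeta|^{-n}-1}{2H\sqrt n},\qquad\text{where }H=\sup_{a\ge1}\Big|\sum_{k\ge0}\hat l_{a+k}\zeta^k\Big|\lesssim\frac1{1-|\zeta|}.$$

*Proof.* (a) The series $\sum_k(\hat r_k-r_k)z^k$ equals
$$-\frac{G}{1+u}\cdot E=-\frac1{f(1+u)}\cdot Ef_R .$$
For analytic $\Phi$, Parseval's identity gives $\|[\Phi F]_n\|_2\le\rho^{-n}\sup_{|z|<\rho}|\Phi|\cdot\|[F]_n\|_2$. Apply this to both products.

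(b) We have $\sum_{j\le t}\hat r_j\hat l_{t-j}=1$ for every $t$. Hence
$$\frac{1-\zeta^n}{1-\zeta}=\sum_{j<n}\hat r_j\zeta^j\sum_{k<n-j}\hat l_k\zeta^k=-\zeta^n\sum_{j<n}\hat r_j\sum_{k\ge0}\hat l_{n-j+k}\zeta^k .$$
Cauchy–Schwarz finishes the proof. ∎

**Arbitrary Errors.** Suppose $c<c'<m^2$, and let $\rho=e^{-1/(c'K)}$. Only finitely many $l_k$ are negative, so on $|z|\le\rho$ we have
$$|E|\le\eta(f(\rho)+O(1))\to\sqrt{c'}<m .$$
Lemma 1(a) gives $|\hat\Delta_n-\Delta_n|\lesssim\eta^{1-c/c'}\sqrt{V(n)}\to0$, and $\Delta_n\ge1$.

Now suppose $f(-1)^2<c'<c$, and define $\rho$ in the same way. The alternating perturbation has $\hat f(z)=f(z)-\eta f(-z)$. Thus $\hat f(0)>0$, while $\hat f(-\rho)\to f(-1)-\sqrt{c'}<0$ by (3). So there is a zero $\zeta\in(-\rho,0)$.

For this zero, $H=O(1)$. Indeed, $\sum_kl_{a+k}\zeta^k$ is bounded by summation by parts, because $(l_k)$ has finite total variation and $\zeta<0$. The remaining part is at most $\eta\sum_k|l_{a+k}|\rho^k\lesssim\eta f(\rho)=O(1)$. Lemma 1(b) now gives
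$$\hat\Delta_n\gtrsim\eta^{-c/c'}/\sqrt n=\eta^{1-c/c'+o(1)},$$
whereas $\Delta_n\lesssim\sqrt{\log n}$.

**Independent Errors.** Put $T=\log n$, $v_k=\mathbb Ee_k^2$ and $v=\sum_{k<n}v_k\sim\sigma^2V(n)$. We use two lemmas, proved in Appendix A.2.

**Lemma 2.** *With high probability, $\max_{|z|\le1}|[E]_n(z)|\le(1+o(1))\sqrt{vT}$.*

**Lemma 3.** *Fix $C\ge1$ and positive constants with $a+p<a'<s<1$. Let $X(\theta)=\sum_{n^s\le k<n}\xi_ke^{ik\theta}$, where the $\xi_k$ are real, independent and centered, $|\xi_k|\le|l_k|$, and $\nu:=\sum\mathbb E\xi_k^2\gtrsim1/T$. Let $A$ be a deterministic set of angles of measure at least $n^{-a}$, and let $y:A\to\mathbb C$ be a deterministic measurable function with $|y|^2\le p\nu T$. Then, with high probability, uniformly in $A$ and $y$, the set*
$$\{\theta\in A:|X(\theta)-y(\theta)|\le T^{-C}\}$$
*has measure at least $n^{-a'}$.*

*Below the threshold.* Replacing $E$ by $[E]_n$ does not change $\hat\Delta_n$. By Lemma 2, with high probability Lemma 1(a) applies with $\rho=1$ and a constant $\tau$. Moreover,
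$$\mathbb E\|[Ef_R]_n\|_2^2\le v\Delta_n^2,\qquad v=O(1/T).$$
Markov's inequality gives $\hat\Delta_n/\Delta_n\to1$ in probability.

*Above the threshold.* Here $1/T\lesssim v\le T^{O(1)}$. The minimum $m$ is attained on the unit circle, away from $1$. We can therefore fix $\beta<1$ and a closed arc $A$ avoiding $1$ such that, for large $n$, $|f|\le\beta\sqrt{vT}$ on a fixed neighborhood of $A$.

Choose $0<s_0<s_J<1$ so that $D=s_J^q-s_0^q$ satisfies $\beta/D^2<1$, and fix $\beta'\in(\beta/D^2,1)$. Subdivide this interval as $s_0<s_1<\dots<s_J$, finely enough that $\beta's_j<s_{j-1}$ for every $j$.

Fix $s_J<s'<s''<1$. By (4) and the pigeonhole principle, some $N\in[n^{s'},n^{s''}]$ satisfies
$$\sum_{N\le k<2N}v_k\gtrsim v/T\gtrsim T^{-2}.$$
At $z=(1-1/N)e^{i\theta}$, write
$$\hat f(z)=f(z)+X_0(\theta)+\sum_{j=1}^JX_j(\theta),\qquad Y(\theta)=\sum_{k\ge n^{s_J}}\frac kNe_kz^k .$$
For $j\ge1$, the term $X_j$ collects the $e_kz^k$ with $n^{s_{j-1}}\le k<n^{s_j}$. The term $X_0$ collects all the others.

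*Step 1: choose starting angles.* Reveal the coefficients in $X_0$, which also determine $Y$. Since $\mathbb E|X_0|^2\le2v$, we have $\Pr(|X_0|>T^{1/4}\sqrt v)\to0$. The real or imaginary part of $Y$ has variance $\gtrsim T^{-2}$, and its summands are bounded by $n^{-\Omega(1)}$. The Berry–Esseen theorem therefore gives $\Pr(|Y|<T^{-2})\to0$.

Both limits are uniform in $\theta$. By Markov's inequality, with high probability
$$A_0=\{\theta\in A:|X_0|\le T^{1/4}\sqrt v,\ |Y|\ge T^{-2}\}$$
has at least half the measure of $A$. On $A_0$, the target $y=-f(z)-X_0$ satisfies $|y|^2\le\beta vT$ for large $n$.

*Step 2: reach the target.* Put $D_j=s_j^q-s_{j-1}^q$ and $a_j=\beta's_j^q$. Reveal $X_1,\dots,X_J$ in order, and let
$$A_j=\{\theta\in A_{j-1}:|X_j-yD_j/D|\le T^{-C}\},$$
with $C$ chosen in Step 3. Block $j$ has variance $\nu_j\sim vD_j$, so
$$\frac{|yD_j/D|^2}{\nu_jT}\le(1+o(1))\frac{\beta D_j}{D^2}.$$
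We have $\beta D_j/D^2<a_j-a_{j-1}$. Since $q\ge1$, we also have $a_j\le\beta's_j<s_{j-1}$. The block $X_j$ is independent of $A_{j-1}$ and $y$. Applying Lemma 3 conditionally and by induction, with high probability each $A_j$ has measure at least $n^{-a_j}$.

In particular, $A_J$ is nonempty. At a corresponding point $z$,
$$|\hat f(z)|\le JT^{-C},\qquad |Y|\ge T^{-2}.$$

*Step 3: obtain a zero.* By Lemma 2, $[E]_n$ is bounded by $T^{O(1)}$ on the disc. Its partial sums are too, since the Lebesgue constants are $O(T)$. Bernstein's inequality then bounds the derivative of $\sum_{k<n^{s_J}}e_kz^k$ by $n^{s_J}T^{O(1)}$. Hence $z\hat f'(z)/N=Y+O(n^{-\Omega(1)})$.

Let $F(t)=\hat f(z+t/(2N))$ for $|t|\le1$. Then $|F'(0)|\ge T^{-2}/4$. The terms with $k\ge n$ are negligible because $N\le n^{s''}$, so $|F|\le T^{C_1}$ for a constant $C_1>0$ independent of $C$. Take $C=C_1+6$. On the circle $|t|=T^{-C_1-3}$, Cauchy's estimates give
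$$|F(t)-F'(0)t|\le(J+2)T^{-C_1-6}<|F'(0)t|$$
for large $n$. By Rouché's theorem, $\hat f$ has a zero of modulus at most $1-1/(2N)$. Lemma 1(b) yields $\hat\Delta_n\ge\exp(n^c)$ for any $c<1-s''$.

If the laws do not depend on $n$, then $vT\to\infty$. The event that $\hat f$ has a zero in the open disc does not depend on $n$ either, so it has probability one. Lemma 1(b) then gives exponential growth.

**Slowly Oscillating Errors.** We have $e_{k+1}-e_k=l_k(\eta_{k+1}-\eta_k)+\eta_{k+1}(l_{k+1}-l_k)$. Summing over dyadic ranges and using (1),
$$\sum_{k\ge j}|e_{k+1}-e_k|\lesssim(B+\eta)\,w(j)/\sqrt j .$$
For $|z|\le1$ and $d=|1-z|>0$, the triangle inequality and summation by parts give
$$\Big|\sum_{k<j}e_kz^k\Big|\lesssim\eta\sqrt j\,w(j),\qquad \Big|\sum_{k\ge j}e_kz^k\Big|\lesssim\frac{(B+\eta)w(j)}{d\sqrt j}.\tag{5}$$

Take $j=\lceil c_0K/d\rceil$, where $c_0\le1/2$ and $\eta$ is small enough that $c_0K\ge2$. By (2) and (3), both bounds are at most a constant times
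$$\eta\sqrt{c_0K/d}\;w(K)\,w(1/d)\lesssim\sqrt{c_0}\,|f(z)| .$$
These constants do not depend on $c_0$. Fix $c_0$ so that $|u|\le1/2$ on the disc. Lemma 1(a) with $\rho=1$ settles the square-root case.

In the unbounded case, $f_R/(1+u)$ belongs to the Hardy space $H^2$. By Parseval's identity,
$$\hat\Delta_\infty^2=\int\frac{|f_R|^2}{|1+u|^2}=\Delta_\infty^2-2\operatorname{Re}\int\Psi E+O\Big(\int|GE|^2\Big),\qquad \Psi=\frac{|f_R|^2}{f}.$$

*The linear term.* By (2), for $0<|\theta|\le\pi$,
$$|\Psi|\lesssim|\theta|^{-1/2}w(1/|\theta|)^{-3},\qquad |\partial_\theta\Psi|\lesssim|\Psi|/|\theta|.$$
Estimate directly on $|\theta|\le1/k$ and integrate by parts elsewhere. This gives $|\int\Psi e^{ik\theta}|\lesssim k^{-1/2}w(k)^{-3}$ for $k\ge1$. By (5), all partial sums of $E$ are $O(|f|)$, so dominated convergence permits termwise integration:
$$\Big|\int\Psi E\Big|\lesssim\eta\Big(1+\sum_{k\ge1}\frac1{kw(k)^2}\Big)\lesssim\eta .$$

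*The quadratic term.* Let $\Lambda=\lceil K^2\rceil$ and $S_j=\{\theta:\pi2^{-j-1}<|\theta|\le\pi2^{-j}\}$. Split $E$ at the indices $2^j$ and $2^j\Lambda$. By (5), the first and last parts are $O(\eta2^{j/2}w(2^j\Lambda))$ on $S_j$. The middle part has squared $L^2$ norm $O(\eta^2w(2^j\Lambda)^2\log\Lambda)$ on the whole circle. Since $|G|\asymp w(2^j)^{-2}$ on $S_j$,
$$\int|GE|^2\lesssim\eta^2w(\Lambda)^2\log\Lambda\sum_{j\ge0}w(2^j)^{-2}=\eta^{2-o(1)}.$$
Thus $\hat\Delta_\infty=(1+O(\eta))\Delta_\infty$.

*Sharpness.* Take $\eta_k=-(-1)^k\eta$ for $k<cK$, and $\eta_k=0$ afterwards. Then $B\lesssim c\eta K$, and $\hat f(-1)\to f(-1)-2\sqrt{c/\pi}$ by (1) and (3). For large $c$ this forces a zero in $(-1,0)$, so $\hat\Delta_n$ grows exponentially. ∎

**Proof of Corollary 1.** For small $\eta$, the sequence $l_k$ is positive and decreasing for $k\ge1/\eta$. The running minimum therefore remains an $\eta$-perturbation. For $j\ge1/\eta$, the variation of $\log(1+\eta_k)=\log\hat l_k-\log l_k$ on $[j,2j]$ is at most
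$$\log(\hat l_j/\hat l_{2j})+\log(l_j/l_{2j})=O(1).$$
Earlier indices contribute at most $2\eta\lceil1/\eta\rceil$ to $B$. Hence $B=O(1)$, and Theorem 1 applies. ∎

## 5 Implementation and Extensions

**Deterministic rounding.** Rounding to nearest and the directed rounding modes are nondecreasing maps. Applied to the exact coefficients, they give $B=O(1)$ without a running minimum.

For the square root, the constants are small. Suppose $\hat l$ is nonincreasing and $\eta\le1/16$. We have $l_j\le(\pi j)^{-1/2}$ and $\sum_{k<j}l_k=2jl_j$. Also,
$$|e_j|+\sum_{k\ge j}|e_{k+1}-e_k|\le2(1+\eta)l_j .$$
Splitting $E$ at $j=\lceil1/(\eta d)\rceil$ gives
$$|u|\le\frac2{\sqrt\pi}\Big(\eta\sqrt{jd}+\frac{1+\eta}{\sqrt{jd}}\Big)\le2.4\sqrt\eta .$$
Lemma 1(a) then shows that
$$\Big|\frac{\hat\Delta_n}{\Delta_n}-1\Big|\le\frac{\eta}{1-2.4\sqrt\eta}\qquad\text{for every }n .$$
Rounding to nearest therefore costs less than $16\%$ with three fraction bits, and less than $0.5\%$ with seven.

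**Stochastic rounding.** Theorem 1 locates the required precision to within $o(1)$ bits.

**Corollary 2.** *Round the $l_k$ stochastically to $b=o(\log n)$ fraction bits, and let*
$$b^*(n)=\frac12\log_2\frac{V(n)\log_2n}{16m^2}\sim(1-\gamma)\log_2\log n .$$
*If $\liminf(b-b^*)>0$, then $\hat\Delta_n/\Delta_n\to1$ in probability. If $\limsup(b-b^*)<0$, then $\hat\Delta_n\ge\exp(n^{\Omega(1)})$ with high probability. For every fixed $b$, almost surely $\hat\Delta_\infty=\infty$.*

*Proof.* Take $\eta=2^{-b}$. For large $k$, put $t_k=\log_2l_k$. Then $\operatorname{Var}(\eta_k)=\psi_b(t_k)$, where $\psi_b$ has period one and
$$\psi_b(t)=4^{-b-t}\{2^{b+t}\}\big(1-\{2^{b+t}\}\big),\qquad0\le t<1 .$$
Braces denote fractional parts. This function is $O(2^{-b})$-Lipschitz. Its mean $\sigma^2$ is of order $4^{-b}$, and as $b\to\infty$,
$$4^b\sigma^2\to\frac16\int_0^14^{-t}\,dt=\frac1{16\log2}.$$

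By (1), $l_k^2\sim\frac{2\log2}{\pi}w(k)^2(t_k-t_{k+1})$, and $w(k)$ is asymptotically constant while $l_k$ crosses one binade. Up to a factor $1+o(1)$, the $l_k^2$-weighted average of $\psi_b(t_k)$ over that binade is therefore a Riemann sum of mesh $O(1/k)$. It equals $(1+o(1))\sigma^2$ once $k\ge2^b\log n$.

The earlier indices, which number $n^{o(1)}$, and the incomplete binades contribute $o(\sigma^2V(n^s))$. This proves (4), and Theorem 1 applies. ∎

The failure comes from independence between the roundings. If one uniform threshold is shared by all coefficients, each rounded value is still unbiased, but every realization is a nondecreasing map. The guarantee for deterministic rounding then applies.

**Asymptotic expansions.** Algorithm 1 can take its inputs from the expansion used in [1], once that expansion has relative error at most $\eta$. It then needs one polynomial multiplication per doubling of $t$, compared with $12$ for the exact algorithm of [1] and $2.25$ for their approximate one.

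Our estimates also supply the missing accuracy bound for their approximate algorithm, which perturbs $R$ to a series $\hat f_R$. A truncated expansion has logarithmic derivative $-(1+o(1))/(2k)$, so it is eventually decreasing. For a sufficiently late switch to the expansion, the proof of Corollary 1 gives $B=O(1)$.

Now use (5) with $1/w$ in place of $w$ and $j=\lceil1/(\eta d)\rceil$. It gives $|\hat f_R/f_R-1|\lesssim\sqrt\eta$ on the disc. The implied left factor is $f\cdot f_R/\hat f_R$. By the Parseval inequality in Lemma 1(a), its variance is $1+O(\sqrt\eta)$ times the exact variance at every step.

## 6 Conclusion

The precision required by these counters depends on the pattern of the coefficient errors. It is logarithmic in the stream length for arbitrary errors, doubly logarithmic for independent errors, and constant for monotone errors. At double precision, both failure thresholds lie far beyond practical stream lengths. The distinction matters for short formats, for coarse approximations, and for any guarantee claimed on an unbounded stream.

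Our attack needs a zero of $\hat f$, which the adversary computes from the stored coefficients. We have not shown that it can be carried out from the outputs alone.

**Open Question 1.** *Suppose the coefficients of an unbounded factorization are stochastically rounded at a fixed precision and kept secret. Does the resulting mechanism satisfy $(\varepsilon,\delta_{priv})$-DP on unbounded streams for some $\varepsilon<\infty$ and $\delta_{priv}<1$?*

## A Technical Details

### A.1 Properties of the Exact Factorization

Let $\Omega=\mathbb C\setminus[1,\infty)$. Since $\varphi_1(z)=\int_0^1(1-tz)^{-1}dt$, its imaginary part has the sign of $\operatorname{Im}z$. It is positive and strictly increasing on $(-\infty,1)$. Thus $\log\varphi_1$ is analytic on $\Omega$, and its only zero is a simple zero at the origin. It follows that $\varphi_2$, $f$ and $f_R$ are analytic and zero-free on $\Omega$.

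As $z\to1$, we have $\varphi_1\sim\log\frac1{1-z}$ and $\varphi_2\sim2\log\log\frac1{1-z}$. Together with logarithmic differentiation and compactness away from $1$, this proves (2).

For (1), we use the transfer theorem of [19]. Let $W$ be a product of real powers of $\log$ and $\log\log$, and let $a\notin\{0,-1,\ldots\}$. If $F$ is analytic on $\Omega$ and $F(z)\sim(1-z)^{-a}W(\frac1{1-z})$ at $1$, then its $k$th coefficient is asymptotic to $k^{a-1}W(k)/\Gamma(a)$. Apply this to $f$ and $(1-z)f$, and likewise to $f_R$.

Finally, suppose a function is analytic on $\Omega$, is real on $(-\infty,1)$, vanishes at zero, and has nonnegative imaginary part in the upper half-plane. Then it equals $\int_{[0,1]}\frac z{1-tz}\,d\mu(t)$ for a positive measure $\mu$ [20]. This applies to $\log\varphi_1$. The resulting formula $\varphi_2=2\int(1-tz)^{-1}d\mu(t)$ shows that it also applies to $\log\varphi_2$.

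On the disc, $\operatorname{Re}\frac z{1-tz}$ is smallest at $z=-1$. Hence $|\varphi_1|$ and $|\varphi_2|$ are smallest there, and so is $|f|$ when $\gamma,\delta\le0$.

### A.2 Estimates for Independent Errors

We use the elementary expansion $\log\mathbb Ee^{\xi}=\frac12\mathbb E\xi^2+O(\|\xi\|_\infty^3)$ for bounded centered $\xi$.

**Proof of Lemma 2.** Let $P(\theta)=\sum_{k<n}v_ke^{2ik\theta}$, and fix $s\in(0,1)$. The terms with $k<n^s$ contribute at most $(s^q+o(1))v\le(s+o(1))v$ to $|P|$. By Parseval's identity, the other terms have squared $L^2$ norm at most $\eta^4n^{-s+o(1)}$.

Since $v\gtrsim\eta^2$, Chebyshev's inequality gives $|P|\le(s+o(1))v$ outside a set of measure $n^{-s+o(1)}$. Also $|P|\le v$ everywhere. Using an arbitrarily fine fixed grid of values of $s$, we obtain
$$\int n^{|P|/v}=n^{o(1)}.\tag{6}$$

Put $\lambda=2\sqrt{T/v}$. Then $\lambda\eta=O(1)$, because $V(n)\gtrsim T$. For $|\omega|=1$, the variance of $\operatorname{Re}(\omega[E]_n(e^{i\theta}))$ is at most $(v+|P(\theta)|)/2$. As $\sum|l_k|^3<\infty$,
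$$\mathbb E\exp\big(\lambda\operatorname{Re}(\omega[E]_n(e^{i\theta}))\big)\lesssim n^{1+|P(\theta)|/v}.$$
By (6) and Markov's inequality, with high probability the average of this exponential over $(\omega,\theta)$ is at most $n^{1+o(1)}$.

By Bernstein's inequality, $\operatorname{Re}(\omega[E]_n)\ge(1-2/T)\|[E]_n\|_\infty$ on a set of pairs $(\omega,\theta)$ of measure $\gtrsim1/(nT^2)$. Therefore $\lambda\|[E]_n\|_\infty\le(2+o(1))T$, which is the claim. ∎

**Proof of Lemma 3.** Put $h=T^{-C}$. Over the indices $k\ge n^s$,
$$\max l_k^2+\sum l_k^4\le n^{-s+o(1)},\qquad \sum|l_k|^3\le n^{-s/2+o(1)}.\tag{7}$$
Let $P(\theta)=\sum\mathbb E\xi_k^2\,e^{2ik\theta}$, and delete from $A$ the angles where $|P|>\nu/T$. By Parseval's identity and (7), they have measure at most $n^{-s+o(1)}=o(n^{-a})$.

*One angle.* We claim that, uniformly over the remaining angles and over $t\in[1/2,2]$,
$$\Pr(|X-y|\le th)=\exp\big(-|y|^2/\nu+O(\log T)\big).\tag{8}$$
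Tilt the distribution by $\exp\operatorname{Re}(\bar\lambda X)$, where $\lambda=2y/\nu=O(T)$. The logarithm of the normalizing constant is
$$\tfrac14\big(|\lambda|^2\nu+\operatorname{Re}(\bar\lambda^2P)\big)+o(1)=|y|^2/\nu+O(1).$$

Under the tilt the $\xi_k$ remain independent. Their means are $\operatorname{Re}(\bar\lambda e^{ik\theta})\mathbb E\xi_k^2+O(T^2|l_k|^3)$, and their variances are $\mathbb E\xi_k^2+O(T|l_k|^3)$. Thus $X$, viewed in $\mathbb R^2$, has covariance $\frac\nu2(I+o(1))$ and mean
$$\tfrac12(\lambda\nu+\bar\lambda P)+O(n^{-\Omega(1)})=y+o(\sqrt\nu).$$
The Gaussian with these moments gives the disc in (8) probability $\gtrsim h^2/\nu\ge T^{-O(1)}$.

For independent centered vectors $\zeta_k\in\mathbb R^2$ whose sum has covariance $\Sigma$, Gaussian approximation of the sum on convex sets has error $O(\sum\mathbb E|\Sigma^{-1/2}\zeta_k|^3)$ [21]. By (7), this error is $n^{-\Omega(1)}$. The tilted probability of the disc therefore lies between $T^{-O(1)}$ and $1$. On the disc, $\operatorname{Re}(\bar\lambda X)=2|y|^2/\nu+O(1)$. Undoing the tilt proves (8).

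*Many angles.* Choose a smooth $\chi:\mathbb C\to[0,1]$ that equals one on the disc of radius $h/2$, vanishes outside the disc of radius $h$, and has $j$th derivatives $O(h^{-j})$. Let
$$Z=\int_A\chi\big(X(\theta)-y(\theta)\big),$$
and let $U\le1$ be the measure of $\{\theta\in A:|X-y|\le2h\}$. By (8),
$$\mathbb EZ\ge n^{-a-p-o(1)},\qquad \mathbb EU\le n^{o(1)}\mathbb EZ .$$

Let $Z^{(k)}$ be the value of $Z$ after resampling $\xi_k$. Resampling changes $X(\theta)$ by a real multiple of $e^{ik\theta}$ of size at most $2|l_k|\le h$. Regarding $\nabla\chi$ as a complex number, Taylor's theorem gives
$$|Z^{(k)}-Z|\lesssim|l_k|\,\Big|\int_A\nabla\chi(X-y)\,e^{-ik\theta}\Big|+l_k^2h^{-2}U .$$
The integrals are Fourier coefficients of a single function, whose squared $L^2$ norm is $O(h^{-2}U)$. The Efron–Stein inequality [22], Bessel's inequality and (7) now yield
$$\operatorname{Var}Z\le\tfrac12\sum_k\mathbb E(Z^{(k)}-Z)^2\le n^{-s+o(1)}\mathbb EU\le n^{-s+o(1)}\mathbb EZ .$$
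Since $a+p<s$, Chebyshev's inequality gives $Z\ge\frac12\mathbb EZ\ge n^{-a'}$ with high probability. The set in the lemma has measure at least $Z$. ∎
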